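# Limit Laws of Free-Fermion Correlation Fronts from Short-Range Correlated States: A Sharp GOE/GSE Criterion and a One-Defect GUE Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujimoto and Sasamoto showed that the correlation front of free lattice fermions released from the alternating state is governed by the Gaussian orthogonal and symplectic ensembles (GOE and GSE). We determine exactly how far this extends among U(1)-symmetric initial states with exponentially decaying connected correlations, assuming neither periodicity nor the Wick theorem. The moments at the light cone converge if and only if a staggered density has a mean on each half-line. Up to a constant rescaling, they are of GOE/GSE type if and only if the two means are equal and nonzero. The possible limits form a two-parameter family, which we express through three coupled Painlevé II equations. Inserting one empty site into the alternating state already changes the class: the generating function becomes a product of two generating functions of the Gaussian unitary ensemble (GUE). This follows from an exact finite-time duality with the particle front of a domain wall.

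---

***Introduction.—*** After a quantum quench, correlations spread inside a light cone [1,2], whose edge often has a universal structure. For free fermions released from a domain wall, Eisler and Rácz identified the particle statistics at the edge with the GUE soft edge [3]. Other initial states and interactions have since been examined for such particle fronts [4,5].

Fujimoto and Sasamoto found the other two Gaussian ensembles in a different observable [6]. Starting from the alternating state, they summed the correlations between mirror-image sites beyond the front, and expressed every moment of this sum through GOE and GSE correlation functions. They also gave a criterion for the same behavior among periodic occupation patterns, and noted exceptional patterns for which it is absent. Periodic patterns can slow down the light cone of two-point functions [7,8]. To our knowledge, the higher moments have not been determined for the exceptional patterns or for any non-periodic state.

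In this Letter, we find all limits of these moments for short-range correlated initial states. The main step is a converse statement: convergence of the first two moments forces a definite large-scale form on the initial state, and thereby fixes all higher moments. We then show that the GOE/GSE behavior is lost under a single defect. Table I summarizes the results.

**Table I.** The parameters $\sigma_\pm$ are the mean staggered densities of the two half-lines, Eq. (5).

| Short-range initial state | Position | Limit of the generating function |
|---|---|---|
| alternating [6] | $2t$ | GOE and GSE |
| $\sigma_+=\sigma_-\neq0$ | $2t$ | GOE and GSE |
| $\sigma_+=-\sigma_-\neq0$ | $2t$ | two GUE factors |
| general $\sigma_\pm$ | $2t$ | coupled Painlevé II |
| $\sigma_+$ or $\sigma_-$ does not exist | $2t$ | no limit |
| nonconstant periodic pattern with $\sigma_\pm=0$ | slower than $2t$ | two factors of the alternating type |

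***Setup.—*** The fermions evolve under $\hat H=-\sum_{m\in\mathbb Z}(\hat a^\dagger_{m+1}\hat a_m+\hat a^\dagger_m\hat a_{m+1})$. We write $\langle\bullet\rangle_t$ for expectations at time $t$, and $C_{m,n}(t)=\langle\hat a_m^\dagger\hat a_n\rangle_t$. For $l\ge1$, the quantities introduced in Ref. [6] are

$$
\hat F_l=\sum_{m\ge l}\hat a_m^\dagger\hat a_{-m},\qquad M_n(t,l)=\langle \hat F_l^{\,n}\rangle_t,\qquad Q(\lambda,t,l)=\sum_{n\ge0}\frac{\lambda^n}{n!}M_n(t,l).\tag{1}
$$

The operator $\hat F_l$ is not Hermitian, so a "limit law" means a limit of these moments. We take $l=l_{t,r}:=\lfloor 2t+rt^{1/3}\rfloor$. The coordinate of Ref. [6] is $s=2^{2/3}r$.

We call an initial state *short-range* if it is invariant under $\hat a_m\to e^{i\theta}\hat a_m$ and if, for each $k$, there are $C_k,\mu_k>0$ such that

$$
\big|\langle\hat a^\dagger_{p_1}\cdots\hat a^\dagger_{p_k}\hat a_{q_k}\cdots\hat a_{q_1}\rangle_0^{\rm conn}\big|\le C_ke^{-\mu_kd}.\tag{2}
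$$

Here $d$ is the diameter of the set of $2k$ sites. Every Fock state, given by an arbitrary occupation pattern $S_p\in\{0,1\}$, is short-range. So is its image under any finite-depth circuit of local number-conserving gates, which is generally not Gaussian.

For short-range states, the $n$-fold sum defining $M_n$ converges absolutely at large $t$. Limits of $Q$ are taken coefficient by coefficient. For Gaussian states they also hold locally uniformly in $\lambda\in\mathbb C$.

The initial state will enter only through the bounded sequence

$$
\sigma_p=\sum_{q\in\mathbb Z}i^{p+q}C_{p,q}(0).\tag{3}
$$

For a Fock state this is the staggered density $(-1)^pS_p$. We also need a symmetric and an antisymmetric kernel,

$$
B(x,y)=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(x+y)\big),\qquad \Omega(x,y)=\int_y^x\mathrm{Ai}(v)\,\mathrm{Ai}(x+y-v)\,dv.\tag{4}
$$

***Classification of the limit laws.—***

**Theorem 1.** *For a short-range initial state, the following are equivalent.*

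*(a) $M_1(t,l_{t,r})$ and $M_2(t,l_{t,r})$ converge as $t\to\infty$ for all $r$ in some nonempty open interval.*

*(b) The following two limits exist:*

$$
\sigma_\pm=\lim_{N\to\infty}\frac1N\sum_{p=1}^N\sigma_{\pm p}.\tag{5}
$$

*(c) $M_n(t,l_{t,r})$ converges for all $n$ and all real $r$.*

*In this case, with $\alpha=(\sigma_++\sigma_-)/2$ and $\beta=(\sigma_+-\sigma_-)/2$,*

$$
Q(\lambda,t,l_{t,r})\to D(\lambda,r):=\det[1+\lambda(\alpha B+\beta\Omega)]_{L^2(r,\infty)}.\tag{6}
$$

The alternating state has $\sigma_\pm=1/2$, and Eq. (6) is then the determinant of Ref. [6], whose relation to GOE and GSE comes from Refs. [9,10]. Fock states realize exactly the pairs $(\sigma_+,\sigma_-)\in[-1/2,1/2]^2$. To obtain a given pair, fill a fraction $2|\sigma_\pm|$ of the even or odd sites of each half-line, according to the sign of $\sigma_\pm$.

The proof is in Secs. I and II of the Supplemental Material (SM). The front probes the initial state within a distance of order $t^{1/3}$ from the origin, so a change of time dilates the profile that it sees. If $M_1$ and $M_2$ converge, they must be unchanged by all such dilations. Their tails at large $r$ then force the profile to be constant on each half-line.

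***Appearance of GUE from one defect.—*** Consider the Fock state with particles at $2,4,6,\dots$ and at $-1,-3,-5,\dots$,

$$
|{\rm slip}\rangle=|\cdots1\,0\,1\,0\,1\,0\;0\,1\,0\,1\,0\,1\cdots\rangle .
$$

It is the alternating state with one extra empty site, and has $\sigma_\pm=\pm1/2$. Let $|{\rm DW}\rangle$ be the domain wall with exactly the sites $p\le0$ filled, and put $\hat N_l=\sum_{m\ge l}\hat a_m^\dagger\hat a_m$. The GUE soft-edge generating function is $G_{\rm GUE}(\gamma,r)=\det[1-\gamma K_{\rm Ai}]_{L^2(r,\infty)}$, where $K_{\rm Ai}(x,y)=\int_0^\infty\mathrm{Ai}(x+u)\mathrm{Ai}(y+u)\,du$ [11].

**Theorem 2.** *For every short-range state with $\sigma_+=-\sigma_-=\beta$,*

$$
Q(\lambda,t,l_{t,r})\to G_{\rm GUE}(i\lambda\beta,r)\,G_{\rm GUE}(-i\lambda\beta,r).\tag{7}
$$

*Moreover, let $\hat F_l'=\sum_{m\ge l}\hat a_m^\dagger\hat a_{1-m}$, whose mirror is centered on the defect. For all $t$, all $l\ge1$ and all $\lambda\in\mathbb C$,*

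$$
\big\langle e^{\lambda\hat F'_l}\big\rangle_t^{\rm slip}=\big\langle(1+\lambda/2)^{\hat N_l}\big\rangle_t^{\rm DW}\,\big\langle(1-\lambda/2)^{\hat N_l}\big\rangle_t^{\rm DW}.\tag{8}
$$

Equation (8) connects the two problems of Refs. [3] and [6] before any limit is taken. It follows from a determinant identity for Hankel matrices, proved in Sec. III of the SM.

We can now say exactly when the result of Ref. [6] holds. Write $\mathcal M_n(r)$ for the limiting moments, and $\mathcal M_n^{\rm alt}(r)$ for those of the alternating state. Equation (7) gives $\mathrm{tr}\,\Omega^2=-2\,\mathrm{tr}K_{\rm Ai}^2$, while $\mathrm{tr}\,\Omega=\mathrm{tr}\,B\Omega=0$ by antisymmetry. Expanding Eq. (6), we obtain

$$
\mathcal M_1=2\alpha\,\mathcal M_1^{\rm alt},\qquad \mathcal M_2=4\alpha^2\mathcal M_2^{\rm alt}+2\beta^2\int_r^\infty\!\!\int_r^\infty K_{\rm Ai}(x,y)^2\,dx\,dy.\tag{9}
$$

**Corollary.** *A short-range state satisfies $M_n(t,l_{t,r})\to A^n\mathcal M_n^{\rm alt}(r)$ for all $n$ and $r$, with some constant $A\ne0$, if and only if $\sigma_\pm$ exist and $\sigma_+=\sigma_-\neq0$.*

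Sufficiency is Eq. (6). For necessity, Theorem 1 gives the existence of $\sigma_\pm$. Then $n=1$ gives $A=2\alpha$, and $n=2$ gives $\beta=0$.

For Fock states $\alpha$ and $\beta$ are real, so the GSE value is a lower bound: $\mathcal M_2(r)\ge4\alpha^2\mathcal M_2^{\rm alt}(r)$. Equality at a single $r$ forces $\mathcal M_n=(2\alpha)^n\mathcal M_n^{\rm alt}$ for all $n$ and $r$.

***Painlevé representation.—*** The remaining members of the family also have a representation of Tracy–Widom type. Since $D$ depends only on $\lambda\alpha$ and $\lambda\beta$, we set $\lambda=1$.

**Theorem 3.** *Let $\alpha,\beta\in\mathbb C$. For $r$ larger than some $r_0(\alpha,\beta)$, the system*

$$
\begin{aligned}
w''&=[4r+2w^2+6\beta(\psi^2-\phi^2)]\,w,\\
\phi''&=[r+\tfrac34w^2+\beta(3\psi^2-\phi^2)]\,\phi,\\
\psi''&=[r+\tfrac34w^2+\beta(\psi^2-3\phi^2)]\,\psi
\end{aligned}\tag{10}
$$

*has a unique solution with $w/\mathrm{Ai}(2^{2/3}r)\to2^{2/3}\alpha$, $\phi/\mathrm{Ai}(r)\to1$ and $\psi/\mathrm{Ai}(r)\to1$ as $r\to\infty$. For these $r$,*

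$$
\ln D(1,r)=\frac12\int_r^\infty w\,dx-\frac12\int_r^\infty(x-r)\big[w^2+2\beta(\psi^2-\phi^2)\big]dx.\tag{11}
$$

Since $D$ is real analytic in $r$, this determines it everywhere. The proof, in Sec. IV of the SM, adapts the commutator method of Ref. [11]. The nonlinear terms combine the integrable quartic potentials known as 1:12:16 and 1:6:1 [12].

Two special cases provide checks. For $(\alpha,\beta)=(-1,0)$, Eq. (11) is the Painlevé formula for the GOE Tracy–Widom distribution. For $\alpha=0$ we have $w=0$, and $z=(\phi\pm i\psi)/(1\pm i)$ solves $z''=rz\mp2i\beta z^3$. These two Painlevé II equations reproduce the two factors of Eq. (7) by an independent route.

***Discussion.—*** We comment on (i) the exceptional periodic states, (ii) the need for two moments, and (iii) the comparison with exclusion processes.

(i) For a nonconstant periodic pattern, write $(-1)^pS_p=\sum_\kappa c_\kappa e^{i\kappa p}$ with $\kappa\in(-\pi,\pi]$. Then $\sigma_\pm=c_0$. The Corollary thus gives the criterion (S-69) of Ref. [6], provided that the unit cell is taken of even length.

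If $c_0=0$, the random-matrix front is still present, but it is slower. Let $\kappa_*\in(0,\pi)$ be the smallest positive frequency with $c:=c_{\kappa_*}\neq0$, and put $t_*=t\cos(\kappa_*/2)$. In Sec. V of the SM we prove

$$
Q(\lambda,t,l_{t_*,r})\to\det[1+\lambda cB]_{L^2(r,\infty)}\,\det[1+\lambda\bar cB]_{L^2(r,\infty)}.\tag{12}
$$

The reduced velocity is known from two-point functions [7,8], and Eq. (12) supplies all the moments. The exceptional pattern $1100$ of Ref. [6] has its front at $\sqrt2\,t$, with $c=(1+i)/4$. The pattern $100$ has its front at $\sqrt3\,t$, with $c=1/3$.

(ii) Condition (a) cannot be reduced to $M_1$, or even to all odd moments. Take a pattern on $p\ge1$ whose staggered density has no mean, and extend it by $S_{1-p}=S_p$. Every limiting kernel in Eq. (S4) is then antisymmetric, so all odd moments tend to zero. By Theorem 1, $M_2$ fails to converge for a dense set of $r$.

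(iii) Reference [6] asks about a relation to the totally asymmetric exclusion process. The kernel $(B+\Omega)/2$ is indeed one of the two terms in the kernel of its Airy$_{2\to1}$ law at the transition point [13,14]. However, the limit laws of that process are unchanged when each particle is initially displaced by a bounded distance [13]. The state $|{\rm slip}\rangle$ arises from the alternating state by displacements of at most one site, so the quantum front does not share this stability.

***Conclusions and prospects.—*** For short-range initial states, the limiting moments at the light cone depend on two numbers, one for each half-line. The GOE/GSE behavior occupies one diagonal of this parameter plane, and GUE appears on the other. We have treated non-interacting evolution and time-independent normalization. It remains open which further laws arise from algebraically decaying initial correlations, or from magnifying a vanishing front by a factor that grows with time.

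---

# Supplemental Material

The proofs are arranged as follows:

- (I) Scaling limits along subsequences
- (II) Proof of Theorem 1
- (III) Derivation of Eqs. (7) and (8)
- (IV) Derivation of Eqs. (10) and (11)
- (V) Derivation of Eq. (12)

## I. Scaling limits along subsequences

Write $J_n=J_n(2t)$ and $L=t^{1/3}\ge1$. The Heisenberg operators are

$$
\hat a_m^\dagger(t)=\sum_pi^{p-m}J_{m-p}\,\hat a_p^\dagger,\qquad \hat a_{-n}(t)=\sum_qi^{n+q}J_{n+q}\,\hat a_q .
$$

We use the standard limit $LJ_n\to\mathrm{Ai}(x)$ when $(n-2t)/L\to x$ [15]. For each $\gamma>0$ we also have

$$
|J_n|\le C_\gamma L^{-1}e^{-\gamma(n-2t)/L}\quad(n\in\mathbb Z),\qquad |\mathrm{Ai}(z)|\le C_\gamma e^{-\gamma\,\mathrm{Re}\,z}\quad(|\mathrm{Im}\,z|\le1).\tag{S1}
$$

Indeed, integrating the Bessel generating function over the circle of radius $e^\eta$ gives

$$
|J_n|\le e^{2t\sinh\eta-n\eta}\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,e^{-2t\sinh\eta\,(1-\cos\theta)}\le C(t\eta)^{-1/2}e^{2t\sinh\eta-n\eta},
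$$

and we take $\eta=\gamma/L$. The Airy bound follows by integrating $e^{\zeta^3/3-z\zeta}$ along $\mathrm{Re}\,\zeta=\gamma$.

Put $m=2t+Lx$, $n=2t+Ly$, $p=Lu$ and $q=Lv$, with $x,y\ge r-1$. From now on, constants may depend on $r$. Combining $\gamma=1$ and $\gamma=3$ gives $|J_{m-p}|\le CL^{-1}e^{-2(x-u)-|x-u|}$, and hence

$$
|J_{m-p}|\le CL^{-1}e^{-x+2u-|u|},\qquad|J_{n+q}|\le CL^{-1}e^{-y-2v-|v|}.\tag{S2}
$$

For bounded measurable $f$, define

$$
K_f(x,y)=\int_{\mathbb R}f(u)\,\mathrm{Ai}(x-u)\,\mathrm{Ai}(y+u)\,du,\qquad \mathcal M_n[f](r)=\int_{(r,\infty)^n}\det[K_f(x_j,x_k)]\,d^nx.\tag{S3}
$$

By Eq. (S1), $|K_f|\le Ce^{-x-y}$. The same bound holds after a small complex shift of $r$. Hence $\mathcal M_n[f](r)$ is real analytic in $r$, and by Hadamard's inequality so is the Fredholm determinant.

The kernel $K_f$ is symmetric for even $f$ and antisymmetric for odd $f$. The substitutions $v=y+u$ for $u>0$ and $v=x-u$ for $u<0$ give $K_{\rm sgn}=\Omega$. The Laplace transform $\int e^{\zeta x}\mathrm{Ai}(x)\,dx=e^{\zeta^3/3}$, valid for $\mathrm{Re}\,\zeta>0$, gives $K_1=B$.

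**Lemma 1.** *Let $f_L(u)=\sigma_{\lfloor Lu\rfloor}$ for a short-range state. If $f_L\to f$ in the weak-$\ast$ topology of $L^\infty(\mathbb R)$ along a sequence $t\to\infty$, then along that sequence*

$$
M_n(t,l_{t,r})\to\mathcal M_n[f](r)\qquad\text{for all }n,r.\tag{S4}
$$

*Proof.* We first remove the higher connected correlations. This is the Gaussification mechanism [16], which we need here in a form that survives summation over the front.

Connected functions are multilinear. By Eqs. (2) and (S2), the connected function of $\hat a^\dagger_{m_1},\dots,\hat a^\dagger_{m_k},\hat a_{-n_k},\dots,\hat a_{-n_1}$ at time $t$ is bounded, for $L\ge4k/\mu_k$, by

$$
CL^{-2k}e^{-\sum_j(x_j+y_j)}\sum_{\mathbf p,\mathbf q}e^{-|p_1|/L}e^{2kd/L-\mu_kd}\le C'L^{1-2k}e^{-\sum_j(x_j+y_j)}.\tag{S5}
$$

For $m_j\ge1$, all operators in $\prod_{j=1}^n\hat a^\dagger_{m_j}\hat a_{-m_j}$ anticommute. Expand its expectation in connected functions. By U(1) symmetry, each block contains equally many creation and annihilation operators. A term with $b$ blocks is at most $CL^{b-2n}e^{-2\sum_jx_j}$, and its sum over the $m_j$ is $O(L^{b-n})$. The terms with $b=n$ form a determinant, so

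$$
M_n=\sum_{m_1,\dots,m_n\ge l_{t,r}}\det[C_{m_j,-m_k}(t)]+O(L^{-1}).\tag{S6}
$$

The factor $i^{m-n}$ cancels in determinants, and

$$
L\,i^{m-n}C_{m,-n}(t)=\frac1L\sum_{p,j}i^{2p+j}C_{p,p+j}(0)\,(LJ_{m-p})(LJ_{n+p+j}).
$$

For fixed $x,y,u,j$, the two Bessel factors tend to $\mathrm{Ai}(x-u)\mathrm{Ai}(y+u)$. The summand is bounded by $Ce^{-x-y-|u|-\mu_1|j|/2}$. By dominated convergence, the expression equals $K_{f_L}(x,y)+o(1)$, which tends to $K_f(x,y)$. It is also bounded by $Ce^{-x-y}$, so dominated convergence in Eq. (S6) proves the lemma. ∎

For Gaussian states Eq. (S6) has no error term, and Hadamard's inequality gives $|M_n|\le C^nn^{n/2}$. The convergence of $Q$ is then locally uniform in $\lambda$.

## II. Proof of Theorem 1

Let $\mathcal L$ be the set of weak-$\ast$ limit points of $f_L$ as $L\to\infty$. The path $L\mapsto f_L$ is continuous in a compact metrizable set, so $\mathcal L$ is nonempty and connected. Since $f_{\theta L}(u)=f_L(\theta u)$, the set $\mathcal L$ is invariant under $f\mapsto f(\theta\,\cdot)$ for every $\theta>0$.

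Testing against indicators of intervals shows that (b) holds if and only if $\mathcal L$ consists of a single function $\alpha+\beta\,\mathrm{sgn}$. Lemma 1 therefore gives (b)⇒(c) and Eq. (6). The implication (c)⇒(a) is trivial. We prove (a)⇒(b) by an argument of Tauberian type.

### A. A Gaussian limit

**Lemma 2.** *Let*

$$
\rho_X(v)=\frac{\mathrm{Ai}(X-X^{1/4}v)\,\mathrm{Ai}(X+X^{1/4}v)}{\mathrm{Ai}(X)^2}.
$$

*As $X\to\infty$, $\rho_X\to e^{-v^2/2}$ and $\rho_X'\to-ve^{-v^2/2}$ in $L^1(\mathbb R)$.*

*Proof.* The function $h=\mathrm{Ai}'/\mathrm{Ai}$ satisfies $h(x)=-\sqrt x-1/(4x)+O(x^{-5/2})$ [15]. Thus $h'=x-h^2\sim-1/(2\sqrt x)$.

Put $u=X^{1/4}v$. For $|u|\le X/2$ and large $X$,

$$
(\ln\rho_X)''(v)=X^{1/2}[h'(X-u)+h'(X+u)]
$$

lies in $[-2,-1/2]$, and it tends to $-1$ locally uniformly in $v$. Also $\rho_X(0)=1$ and $\rho'_X(0)=0$. This gives pointwise convergence, with the bounds $\rho_X\le e^{-v^2/4}$ and $|\rho_X'|\le2|v|e^{-v^2/4}$ on this range.

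For $|u|\ge X/2$, we use $|\mathrm{Ai}(x)|+|\mathrm{Ai}'(x)|\le C(1+|x|)^{1/4}e^{-\frac23x_+^{3/2}}$. By strict convexity and homogeneity,

$$
(X+|u|)^{3/2}+(X-|u|)_+^{3/2}-2X^{3/2}\ge c|u|^{3/2}
$$

there, with some $c>0$. Hence $|\rho_X|+|\rho_X'|\le C|u|^Ce^{-c'|u|^{3/2}}$, whose integral over this range tends to zero. ∎

Write $f^{(r)}(u)=f(r^{-1/4}u)$. For $X\ge r>0$ and $\vartheta=(r/X)^{1/4}$, Eq. (S3) becomes

$$
K_{f^{(r)}}(X+\delta,X-\delta)=r^{1/4}\mathrm{Ai}(X)^2\int f(v)\,\rho_X(\vartheta v-X^{-1/4}\delta)\,dv.\tag{S7}
$$

Now assume (a). By Lemma 1 and analyticity in $r$, the functions $\mathcal M_1[f]$ and $\mathcal M_2[f]$ on the whole real line are the same for all $f\in\mathcal L$.

### B. The first moment fixes the even part

Let $f\in\mathcal L$. Since $f^{(r)}\in\mathcal L$, the common first moment satisfies $-\mathcal M_1'(r)=K_{f^{(r)}}(r,r)$. Equation (S7) and Lemma 2 give

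$$
\lim_{r\to\infty}\frac{-\mathcal M_1'(r)}{r^{1/4}\mathrm{Ai}(r)^2}=\int f(v)\,e^{-v^2/2}\,dv .
$$

The left side does not depend on $f$. Call it $\sqrt{2\pi}\,\alpha$. Applying this to all dilations of $f$, we find

$$
\int_0^\infty[f(u)+f(-u)-2\alpha]\,e^{-\zeta u^2}\,du=0\qquad(\zeta>0).
$$

By uniqueness of the Laplace transform, every $f\in\mathcal L$ has the form $\alpha+g$ with $g$ odd.

### C. The second moment fixes the odd part

Since $K_g$ is antisymmetric,

$$
\mathcal M_2[\alpha+g](r)=\alpha^2\mathcal M_2[1](r)+\mathcal N(r),\qquad \mathcal N(r)=\int_r^\infty\!\!\int_r^\infty K_g(x,y)^2\,dx\,dy.
$$

Thus $\mathcal N(r)$ is the same for all elements of $\mathcal L$, and we may compute it with $g^{(r)}$ in place of $g$.

Set $x=X+\delta$ and $y=X-\delta$, so that the domain is $|\delta|<X-r$. For odd $g$, Eq. (S7) vanishes at $\delta=0$. Integrating its derivative in $\delta$ gives $K_{g^{(r)}}(x,y)=\delta\,\mathrm{Ai}(X)^2I_r(X,\delta)$, where

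$$
I_r(X,\delta)=-\int_0^1d\tau\int g(v)\,\vartheta\,\rho_X'(\vartheta v-\tau X^{-1/4}\delta)\,dv.
$$

By Lemma 2, $I_r$ is bounded on the whole domain, uniformly for large $r$. Translations and dilations are continuous in $L^1$. Therefore, uniformly on the part $X\le r+1$,

$$
I_r\to I[g]:=\int g(v)\,v\,e^{-v^2/2}\,dv.
$$

The weight $\delta^2\mathrm{Ai}(X)^4$ has $X$-marginal proportional to $(X-r)^3\mathrm{Ai}(X)^4$. Since $\mathrm{Ai}'/\mathrm{Ai}\to-\infty$, the fraction of its mass in $X>r+1$ tends to zero. Consequently,

$$
\lim_{r\to\infty}\frac{\mathcal N(r)}{\int_r^\infty\!\int_r^\infty\delta^2\mathrm{Ai}(X)^4\,dx\,dy}=I[g]^2 .
$$

The continuous functional $I$ thus takes at most two values on $\mathcal L$. Since $\mathcal L$ is connected, $I$ is a constant, which we call $2\beta$. Applying this to all dilations gives

$$
\int_0^\infty[g(u)-\beta]\,u\,e^{-\zeta u^2}\,du=0\qquad(\zeta>0).
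$$

Hence $g=\beta\,\mathrm{sgn}$, and $\mathcal L=\{\alpha+\beta\,\mathrm{sgn}\}$. This proves (b). ∎

## III. Derivation of Eqs. (7) and (8)

### A. An identity for Hankel matrices

**Lemma 3.** *Let $(A_j)_{j\ge0}$ decay exponentially. For $j,k\ge0$ put $\mathsf H_{jk}=A_{j+k}$, and let $\mathsf O$ be the antisymmetric matrix with*

$$
\mathsf O_{jk}=\sum_{v=k}^{j-1}A_vA_{j+k-1-v}\qquad(j>k).
$$

*Then, for all $\gamma\in\mathbb C$,*

$$
\det(1+i\gamma\mathsf O)=\det(1-\gamma\mathsf H^2)\,\det(1+\gamma\mathsf H^2).\tag{S8}
$$

*Proof.* By truncation and dominated convergence, we may assume that $A$ has finite support. Both sides are then polynomials in $\gamma$, so we may take $\gamma$ small.

Identify a finitely supported vector $\xi$ with $\xi(z)=\sum_j\xi_jz^j$, and write $\tilde\xi(z)=\xi(1/z)$. Let $[\,\cdot\,]_{\ge0}$ and $[\,\cdot\,]_{>0}$ keep the nonnegative and the positive powers of $z$, respectively. Comparing coefficients gives

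$$
\mathsf H\xi=[A\tilde\xi]_{\ge0},\qquad\mathsf O\xi=2zA\,[A\tilde\xi]_{\ge0}-[zA^2\tilde\xi]_{\ge0}.\tag{S9}
$$

Define $\xi_\pm=(1\mp\gamma\mathsf H^2)^{-1}1$ and $\eta_\pm=\mathsf H\xi_\pm$, and put

$$
E_\pm=\eta_\pm-A\tilde\xi_\pm,\qquad Z_\pm=\xi_\pm\mp\gamma A\tilde\eta_\pm .
$$

By construction, $E_\pm$ and $Z_\pm-1$ contain only negative powers. Set

$$
U=\xi_+\xi_-,\qquad V=z\eta_+\eta_-,\qquad T_\pm=\eta_\pm\tilde\xi_\mp.
$$

From $[\tilde\xi_\mp E_\pm]_{\ge0}=0$ and $[\tilde\eta_\pm Z_\mp]_{>0}=0$ we get

$$
[T_\pm]_{\ge0}=[A\tilde U]_{\ge0},\qquad[\tilde T_\pm]_{>0}=\mp\gamma z[A\tilde V]_{\ge0}.
$$

These relations determine all coefficients of $T_\pm$. They give

$$
T_++T_-=2[A\tilde U]_{\ge0},\qquad\tilde T_--\tilde T_+=2\gamma z[A\tilde V]_{\ge0}.
$$

Next, expand

$$
\begin{aligned}
zE_+E_-&=V-zA(T_++T_-)+zA^2\tilde U,\\
Z_+Z_-&=U+\gamma A(\tilde T_--\tilde T_+)-\gamma^2zA^2\tilde V.
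\end{aligned}
$$

The nonnegative parts of the left sides are $0$ and $1$. By Eq. (S9), this says that $V=\mathsf OU$ and $U+\gamma^2\mathsf OV=1$. Hence $U=(1+\gamma^2\mathsf O^2)^{-1}1$.

Odd powers of $\mathsf O$ have zero diagonal, so evaluation at $z=0$ yields

$$
[(1+i\gamma\mathsf O)^{-1}]_{00}=[(1-\gamma\mathsf H^2)^{-1}]_{00}\,[(1+\gamma\mathsf H^2)^{-1}]_{00}.
$$

By Cramer's rule, the ratio of the two sides of Eq. (S8) is unchanged when row and column $0$ are deleted from $\mathsf O$ and $\mathsf H^2$. For both matrices, this deletion is the replacement $A_j\to A_{j+1}$. After finitely many deletions $A=0$, and the ratio is $1$. ∎

### B. Application to the defect

Take $A_j=J_{l+j}$ and label rows and columns by $m,n\ge l$. Then

$$
\mathsf O_{mn}=\sum_p\mathrm{sgn}(p-\tfrac12)\,J_{m-p}J_{n-1+p},\qquad(\mathsf H^2)_{mn}=\sum_{p\le0}J_{m-p}J_{n-p}.\tag{S10}
$$

For the first formula, note that the terms $p\ge1$ and $p\le0$ are the sums of $J_vJ_{m+n-1-v}$ over $v\ge n$ and $v\ge m$, respectively.

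The state $|{\rm slip}\rangle$ has $S_p=\frac12+\frac12(-1)^p\,\mathrm{sgn}(p-\frac12)$. The constant part contributes $\frac12\delta_{m,1-n}=0$ to $C_{m,1-n}(t)$. The rest gives $C_{m,1-n}(t)=-\frac i2\,i^{n-m}\mathsf O_{mn}$. By the Wick theorem,

$$
\langle e^{\lambda\hat F_l'}\rangle_t^{\rm slip}=\det(1-\tfrac{i\lambda}2\mathsf O).
$$

The domain wall has $C_{m,n}(t)=i^{n-m}(\mathsf H^2)_{mn}$, so $\langle z^{\hat N_l}\rangle_t^{\rm DW}=\det[1+(z-1)\mathsf H^2]$ [3]. Equation (8) now follows from Lemma 3.

Finally, let $l=l_{t,r}$. By Eqs. (S1), (S2) and (S10), we have $L\mathsf O_{mn}\to\Omega(x,y)$ and $L(\mathsf H^2)_{mn}\to K_{\rm Ai}(x,y)$, both with the bound $Ce^{-x-y}$. The Fredholm series in Eq. (S8) therefore converge, and

$$
\det[1+i\gamma\Omega]_{L^2(r,\infty)}=G_{\rm GUE}(\gamma,r)\,G_{\rm GUE}(-\gamma,r).
$$

Taking $\gamma=-i\lambda\beta$ and using Eq. (6) proves Eq. (7). ∎

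## IV. Derivation of Eqs. (10) and (11)

### A. Resolvent identities

For $\epsilon=\pm$, let $K^\epsilon=\epsilon(\alpha B+\beta\Omega)$, and let $\chi$ be the indicator of $(r,\infty)$. For large $r$, convergent Neumann series define

$$
G^\epsilon=(1+K^\epsilon\chi)^{-1}K^\epsilon,\qquad U^\epsilon=(1-G^\epsilon\chi)\mathrm{Ai},\qquad V^\epsilon=(1-(G^\epsilon)^{\mathsf T}\chi)\mathrm{Ai}.
$$

These are smooth and decay exponentially at $+\infty$, as do their derivatives. Put

$$
g_\epsilon=G^\epsilon(r,r),\qquad u_\epsilon=U^\epsilon(r),\qquad v_\epsilon=V^\epsilon(r),\qquad w=g_+-g_-.
$$

Subscripts $x,y$ denote partial derivatives, and primes denote total derivatives in $r$. Differentiating $\chi$ gives $(\ln D)'=-g_+$ and

$$
\partial_rG^\epsilon=G^\epsilon(x,r)G^\epsilon(r,y),\qquad\partial_rU^\epsilon=G^\epsilon(x,r)u_\epsilon,\qquad\partial_rV^\epsilon=v_\epsilon G^\epsilon(r,y).\tag{S11}
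$$

For a differential operator $T$, set $E=TK^\epsilon-K^{-\epsilon}T$. Then

$$
TG^\epsilon-G^{-\epsilon}T=(1-G^{-\epsilon}\chi)E(1-\chi G^\epsilon)+G^{-\epsilon}[\chi,T]G^\epsilon,
$$

where the commutator stands for the boundary terms of an integration by parts. For $T=\partial_x$, Eq. (4) gives $E=2\epsilon\beta\,\mathrm{Ai}(x)\mathrm{Ai}(y)$. For $T=\partial_x^2-x$, Eq. (S3) and the Airy equation give $E=0$. Hence

$$
G_x^\epsilon+G_y^{-\epsilon}=2\epsilon\beta\,U^{-\epsilon}(x)V^\epsilon(y)-G^{-\epsilon}(x,r)G^\epsilon(r,y),\tag{S12}
$$

$$
(\partial_x^2-x)G^\epsilon-(\partial_y^2-y)G^{-\epsilon}=G_y^{-\epsilon}(x,r)G^\epsilon(r,y)-G^{-\epsilon}(x,r)G_x^\epsilon(r,y).\tag{S13}
$$

Applying the second operator identity to $\chi\,\mathrm{Ai}$ and using $T\,\mathrm{Ai}=0$ gives $TU^\epsilon=G^{-\epsilon}[\chi,T]U^\epsilon$, that is,

$$
(\partial_x^2-x)U^\epsilon=G_y^{-\epsilon}(x,r)\,u_\epsilon-G^{-\epsilon}(x,r)\,U_x^\epsilon(r).\tag{S14}
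$$

### B. Boundary conditions and uniqueness

Since $\mathrm{Ai}$ decreases on $(0,\infty)$ and $|G^\epsilon|\le Ce^{-x-y}$, both $u_\epsilon/\mathrm{Ai}(r)$ and $v_\epsilon/\mathrm{Ai}(r)$ tend to $1$.

For $x,y\ge r$, we have $|B(x,y)|\le B(r,r)$ and $|\Omega(x,y)|\le\mathrm{Ai}(r)\int_r^\infty\mathrm{Ai}=O(B(r,r))$. From $G^\epsilon=K^\epsilon-K^\epsilon\chi G^\epsilon$ we get $w/B(r,r)\to2\alpha$, which is the stated condition on $w$.

Suppose that $y''=(k^3r+P)y$, with $k>0$ and $P$ integrable, and that $Y=y/\mathrm{Ai}(kr)\to c$. Then

$$
Y(r)=c+\int_r^\infty\Big[\int_r^x\frac{\mathrm{Ai}(kx)^2}{\mathrm{Ai}(kx')^2}\,dx'\Big]P(x)Y(x)\,dx,
$$

and the bracket is bounded. For large $r$ this is a contraction in the supremum norm, so $c$ determines $y$. The same argument gives uniqueness for the system (10), where each $P$ is quadratic in the rapidly decaying unknowns.

### C. The equations for $\phi$ and $\psi$

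We now evaluate at $x=y=r$. Put $\tau_\epsilon=G_x^\epsilon+G_y^\epsilon$, so that $g_\epsilon'=\tau_\epsilon+g_\epsilon^2$. Summing Eq. (S12) over $\epsilon$ gives

$$
\begin{aligned}
\tau_++\tau_-&=2\beta(u_-v_+-u_+v_-)-2g_+g_-,\\
(g_++g_-)'&=w^2+2\beta(u_-v_+-u_+v_-).
\end{aligned}\tag{S15}
$$

By Eq. (S11), $u_\epsilon'=U_x^\epsilon+g_\epsilon u_\epsilon$ and $(U_x^\epsilon)'=U_{xx}^\epsilon+G_x^\epsilon u_\epsilon$. Inserting Eqs. (S14) and (S12), we obtain

$$
u_\epsilon''-\epsilon wu_\epsilon'=(r+g_\epsilon'+2\epsilon\beta\,u_{-\epsilon}v_\epsilon)\,u_\epsilon .
$$

Let $W=-\frac12\int_r^\infty w$. By Eq. (S15), the function $y=e^{-\epsilon W}u_\epsilon$ solves

$$
y''=\big[r+\tfrac34w^2+\epsilon\beta(3u_{-\epsilon}v_\epsilon-u_\epsilon v_{-\epsilon})\big]y.\tag{S16}
$$

Transposing the kernel sends $\beta\to-\beta$, exchanges $u$ and $v$, and preserves $w$. Hence $e^{\epsilon W}v_{-\epsilon}$ also solves Eq. (S16), with the same asymptotics. The two solutions coincide, so we may define

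$$
\phi=e^{-W}u_+=e^{W}v_-,\qquad\psi=e^{W}u_-=e^{-W}v_+.\tag{S17}
$$

Then $u_+v_-=\phi^2$ and $u_-v_+=\psi^2$, and Eq. (S16) gives the last two equations of (10). Equation (11) follows from $\ln D=\int_r^\infty g_+$ and Eq. (S15).

### D. The equation for $w$

Put $\Delta=G^+-G^-$ and $\Theta=g_+\tau_--g_-\tau_+$. The difference of the two cases of Eq. (S13) is

$$
\Delta_{xx}+\Delta_{yy}=2rw+\Theta.
$$

The difference of the two cases of Eq. (S12) has left side $(\partial_x-\partial_y)\Delta$. Apply $\partial_x-\partial_y$ to it and then set $x=y=r$. The terms containing $\beta$ vanish, because Eqs. (S11) and (S17) give

$$
U_x^\epsilon v_{-\epsilon}-u_\epsilon V_y^{-\epsilon}=u_\epsilon'v_{-\epsilon}-u_\epsilon v_{-\epsilon}'-\epsilon w\,u_\epsilon v_{-\epsilon}=0 .
$$

What remains is $(\partial_x-\partial_y)^2\Delta=-\Theta$. Therefore $(\partial_x+\partial_y)^2\Delta=4rw+3\Theta$.

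Finally, Eq. (S11) gives $g_\epsilon''=(\partial_x+\partial_y)^2G^\epsilon+3g_\epsilon\tau_\epsilon+2g_\epsilon^3$. With Eq. (S15), we conclude that

$$
w''=4rw+3w(\tau_++\tau_-)+2(g_+^3-g_-^3)=4rw+2w^3+6\beta(\psi^2-\phi^2)w .
$$

This is the first equation of (10). ∎

## V. Derivation of Eq. (12)

Multiply the generating functions $\sum_jJ_j\,(ze^{\mp i\kappa/2})^j$ and take the coefficient of $z^{m+n}$. This gives Graf's addition formula in the form

$$
\sum_pe^{i\kappa p}J_{m-p}J_{n+p}=e^{i\kappa(m-n)/2}J_{m+n}\big(4t\cos\tfrac\kappa2\big).
$$

For a periodic pattern, it follows that

$$
i^{m-n}C_{m,-n}(t)=\sum_\kappa c_\kappa\,e^{i\kappa(m-n)/2}J_{m+n}\big(4t\cos\tfrac\kappa2\big).\tag{S18}
$$

A nonconstant pattern has some $c_\kappa\ne0$ with $|\kappa|<\pi$, and $c_{-\kappa}=\bar c_\kappa$. Thus $\kappa_*$ is well defined when $c_0=0$.

Now put $L=t_*^{1/3}$, $m=2t_*+Lx$ and $n=2t_*+Ly$. The term $\kappa=\pi$ vanishes. By Eq. (S1), the other terms with $|\kappa|>\kappa_*$ are $O(e^{-c't^{2/3}}e^{-x-y})$ for some $c'>0$. For $\kappa=\pm\kappa_*$, we have $LJ_{m+n}(4t_*)\to B(x,y)$, with the bound $Ce^{-x-y}$.

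Consider the trace of the $k$-th power of the matrix (S18) on $\ell^2[l_{t_*,r},\infty)$. Up to $o(1)$, it is a sum over signs $\epsilon_1,\dots,\epsilon_k$. Each term is a Riemann sum whose integrand, with cyclic indices, has two factors. The first converges in $L^1$ to $\prod_jc_{\epsilon_j\kappa_*}B(x_j,x_{j+1})$. The second is the phase

$$
\prod_je^{i\kappa_*m_j(\epsilon_j-\epsilon_{j-1})/2}.
$$

Unless all signs agree, some $m_j$ carries the factor $e^{\pm i\kappa_*m_j}$. Since $0<\kappa_*<\pi$, the phase then tends weakly to zero, and so does the term. The trace therefore converges to $(c^k+\bar c^{\,k})\,\mathrm{tr}B^k$.

Newton's identities turn the convergence of traces into convergence of the coefficients of $Q$, and Hadamard's inequality makes it locally uniform in $\lambda$. This proves Eq. (12). ∎
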